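# THE COST OF ACCURACY IN THE ALLOCATION PROBLEM: A DIRECT SUM THEOREM

Claude

*Autonomous unpublished manuscript*

We ask whether the work of reaching accuracy $\epsilon$ in a concave allocation problem can be shared among its $n$ variables. In the algebraic computation tree model it cannot, beyond a constant factor. For a cubic objective, and for all $\epsilon$ below a threshold depending on $n$, approximating even the optimal value takes $\Omega(n\log\log(1/\epsilon))$ operations. In the same range of accuracy, this bound holds for a sum of $n$ square roots and for the zeros of a polynomial of degree $n$.

The answer changes when the floor operation is allowed. The instances that give the lower bound are then solved in $O(n+\log\log(1/\epsilon))$ operations.

## 1. Introduction.

The subject of this paper is the continuous *simple allocation* problem,

$$\max\Big\{\sum_j f_j(x_j)\ \Big|\ \sum_j x_j=B,\ x\ge 0\Big\},$$

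with concave polynomials $f_j$. A vector is *$\epsilon$-accurate* if it is within $\epsilon$ of an optimal solution in every coordinate.

For quadratic objectives there are strongly polynomial algorithms, even over network flows (Végh 2016). Hochbaum (1994) showed that there are none for cubic objectives. She observed that an allocation problem can encode $n$ polynomial equations, and invoked Renegar's (1987) bound of $\Omega(\log\log(R/\epsilon))$ operations for one root in an interval of length $R$. She also stated an $n$-fold bound for the $n$ roots, on the ground that "the choice of these polynomials is arbitrary."

The impossibility of strong polynomiality does not depend on that last step, but the factor $n$ does. In the comparison model, the information needed by independent problems adds up. Arithmetic work need not add up, as fast multipoint evaluation of polynomials shows. The argument thus establishes $\Omega(n+\log\log(1/\epsilon))$, and we know of no proof of more as $\epsilon\to0$. It also says nothing about sharing work when only the optimal value is wanted. Must the accuracy be paid for once, or once per variable?

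We prove that it must be paid for once per variable. With $+,-,\times,\div$, comparisons and arbitrary real constants, at least $(n/600)\log\log(1/\epsilon)$ operations are needed for $\epsilon\le\epsilon_0(n)$. This supplies the missing proof for the solution vector at high accuracy. It also applies to the optimal value, where the output is a single number. For our instances the bound is tight up to a constant factor. The threshold $\epsilon_0(n)$ is not made explicit.

One consequence concerns the zeros of a polynomial of degree $d$. As $\epsilon\to0$, Renegar's bound rises by a factor of order $d$. It is then within $O(\log^2d)$ of the operation count of Pan's (2002) algorithm.

The independence of the $n$ equations cannot by itself be the reason for these bounds. With the floor operation, one square root still takes $\Omega(\log\log(1/\epsilon))$ steps when $\epsilon$ is fixed in advance and the constants are $0$ and $1$ (Bshouty, Mansour, Schieber and Tiwari 1997, sharpening Mansour, Schieber and Tiwari 1991). Yet we show that $n$ square roots then take only $O(n+\log\log(1/\epsilon))$ steps.

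The usual tools, Strassen's (1973) degree bound and Ben-Or's (1983) count of connected components, do not apply directly. The exact solution is a smooth algebraic function whose degree has nothing to do with $\epsilon$. We use the degree bound instead to find polynomial relations among the derivatives of the *approximation*, and show that these relations are incompatible with the sign changes of the square root.

Section 2 fixes the model and the instances. The lower bounds are derived in §3 from a direct sum theorem, which is proved in §4. Section 5 gives the algorithm, and §6 lists open questions.

## 2. Preliminaries and notation.

An *algebraic computation tree* receives real inputs. Each internal node either applies one of $+,-,\times,\div$ to inputs, earlier results or real constants, or branches three ways on a sign. Leaves output computed values, and no input causes a division by zero. The tree may depend on $n$ and $\epsilon$. A *program* is a computation without branching, and its *length* is its number of operations.

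For $a\in(0,1]^n$ consider

$$(\mathrm P_a)\qquad \max\sum_{j=1}^n\Big(a_jx_j-\frac{x_j^3}{3}\Big),\qquad \sum_{j=1}^{n+1}x_j=n,\qquad x\ge0 .$$

The unique optimum has $x_j=\sqrt{a_j}$ for $j\le n$, and its value is $V(a)=\frac23\sum_j a_j^{3/2}$. A general budget $B$ is obtained by scaling, which replaces the accuracy $\epsilon$ of the solution by $n\epsilon/B$.

We write $\log$ for the binary logarithm and $\ln$ for the natural one. Norms and balls refer to the maximum norm, and $e^w$ is taken coordinatewise. The letter $C$ denotes constants depending only on $n$.

A program of length $L$ computes quotients of polynomials of degree at most $2^L$. We use three further known results. For the first two see also Bürgisser, Clausen and Shokrollahi (1997, Chapters 7 and 8).

1. If a rational function has a program of length $L$, then the function and all its first partial derivatives have a common program of length at most $5L$ (Baur and Strassen 1983).
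2. The graph of a rational map in $n$ variables with a program of length $L$ has as its Zariski closure an irreducible variety of dimension $n$ and degree at most $2^L$ (Strassen 1973).
3. On an irreducible variety of dimension $n$ and degree $\delta$, the polynomials of degree at most $k$ span a space of dimension at most $\delta\binom{k+n}{n}$ (Chardin 1989).

## 3. Lower bounds.

### 3.1. The allocation problem.

**THEOREM 3.1.** *For every $n\ge1$ there is $\epsilon_0(n)>0$ with the following property. Let $0<\epsilon\le\epsilon_0(n)$, and suppose that an algebraic computation tree outputs, for every $a\in(0,1]^n$,*

(a) *an $\epsilon$-accurate solution of $(\mathrm P_a)$, or*

(b) *a number within $\epsilon$ of $V(a)$.*

*Then its depth is at least $(n/600)\log\log(1/\epsilon)$.*

PROOF. Put $D=\frac14\ln(1/\epsilon)$, and consider the inputs $a=e^{2u}$ with $u\in[-D,0]^n$. If the depth $T$ violates the bound and $\epsilon$ is small, then $T\le(n/500)\log D$. There are at most $3^T\le D^{n/300}$ leaves. So some leaf is reached by a set $S_0$ of points $u$ of volume at least $D^{n-n/300}$. Its outputs are rational functions of $a$ with a program of length at most $T$.

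In case (a) let $F_1,\dots,F_n$ be the first $n$ outputs. In case (b) let $R$ be the output and put $F_j=\partial R/\partial a_j$. In both cases $F_1,\dots,F_n$ have a program of length at most $5T\le(n/100)\log D$. Let

$$G_j(u)=e^{-u_j}F_j(e^{2u}).$$

In case (a), $|G_j-1|\le\epsilon e^{D}\le\frac12$ on $S_0$.

In case (b), the error $E(u)=R(e^{2u})-V(e^{2u})$ satisfies $|E|\le\epsilon$ on $S_0$, and

$$\partial_jE=2e^{3u_j}(G_j-1).$$

Thus $|G_j-1|>\frac12$ implies $|\partial_jE|\ge e^{-3D}$. On a line parallel to the $j$th axis, $E$ is a rational function of $e^{u_j}$ of degree at most $2^{T+1}+3$. It is either constant or takes each value at most that many times. The part of the line where $|E|\le\epsilon$ and $|\partial_jE|\ge e^{-3D}$ therefore has length at most $2\epsilon e^{3D}(2^{T+1}+3)$. Since $\epsilon=e^{-4D}$, these parts have total volume less than $1$ in the cube when $D$ is large.

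In both cases $\frac12\le G_j\le2$ holds for all $j$ on a set of volume at least $D^{n-n/300}-1$. This contradicts Theorem 4.1 below. □

### 3.2. Square roots and zeros of polynomials.

**COROLLARY 3.2.** *The following bounds hold for algebraic computation trees, with absolute implied constants, once $\epsilon$ is below a threshold depending on $n$ or $d$.*

(a) *Approximating $\sum_{j=1}^n\sqrt{b_j}$ within $\epsilon$, for $b\in(0,1]^n$, takes $\Omega(n\log\log(1/\epsilon))$ operations.*

(b) *Given the coefficients of a monic polynomial of degree $d\ge2$ with all zeros in $[-1,1]$, approximating all its zeros, with multiplicity, within $\epsilon$ takes $\Omega(d\log\log(1/\epsilon))$ operations.*

(c) *Approximating only the largest zero of such a polynomial takes $\Omega(\log d\cdot\log\log(1/\epsilon))$ operations.*

PROOF. For (a), put $b_j=a_j^3$ and use Theorem 3.1(b).

For (b), take $n=\lfloor d/2\rfloor$ and the polynomial $z^{d-2n}\prod_j(z^2-b_j)$. The absolute values of its zeros add up to $2\sum_j\sqrt{b_j}$.

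For (c), take $n=\lfloor\log d\rfloor$ and

$$z^{d-2^n}\prod_{\sigma\in\{\pm1\}^n}\Big(z-\frac1n\sum_j\sigma_j\sqrt{b_j}\Big).$$

Its coefficients are polynomials in $b$, and its largest zero is $\frac1n\sum_j\sqrt{b_j}$.

Each reduction has a cost independent of $\epsilon$, and multiplies the error by at most $d$ or a constant. □

## 4. A direct sum theorem.

**DIRECT SUM THEOREM (THEOREM 4.1).** *Fix $n\ge1$ and let $D$ be sufficiently large. Suppose that the real rational functions $F_1,\dots,F_n$ of $n$ variables have a program of length $L\le(n/100)\log D$. Put $G_j(w)=e^{-w_j}F_j(e^{2w})$. Then*

$$S=\{u\in[-D,0]^n:\ \tfrac12\le G_j(u)\le2\text{ for all }j\}$$

*has volume less than $D^{0.95n}$.*

DISCUSSION. The functions $G_j$ are meromorphic on $\mathbb C^n$, and

$$G_j(w+i\pi m)=(-1)^{m_j}G_j(w)\qquad(m\in\mathbb Z^n).\tag{1}$$

We study

$$\Theta(w,c)=\sum_jc_jG_j(w),\qquad (w,c)\in\mathbb C^{2n},$$

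whose gradient includes $G$. A short program forces polynomial relations of low degree between $e^w$ and the derivatives of $\Theta$. Near a typical point of the large cube, only a few directions of $w$ matter in these relations, so the Hessian of $\Theta$ is almost of low rank. The gradient is then almost constant along certain straight lines. One such line comes close to a half period, which contradicts (1).

Two classical ideas are used. The analysis of dominant monomials is standard in the theory of amoebas (see Passare and Rullgård 2004). The straightness of the fibers of a gradient map of constant rank goes back at least to Hartman and Nirenberg (1959). We need an approximate version of it that is valid in the presence of poles.

The proof occupies the rest of this section. Suppose that the theorem fails for a sequence of values $D\to\infty$. Set

$$r=\lceil n/4\rceil,\qquad k=\lfloor D^{1/4}\rfloor,\qquad H=D^{1/2}.$$

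### 4.1. Orders of magnitude.

Fix a nonprincipal ultrafilter on the sequence. Every object below depends on $D$, and every assertion is meant for a set of indices in the ultrafilter. In particular, a choice among a fixed finite number of possibilities may be taken to be constant. "Bounded" means bounded independently of $D$.

Borrowing terms from Colombeau (1984), we call a number $x$

- *moderate* if $|x|\le\exp(D^\gamma)$ for every fixed $\gamma>0$;
- *negligible* if $|x|\le\exp(-D^\gamma)$ for some fixed $\gamma>0$.

A number that is not negligible is called *appreciable*. Its reciprocal is moderate. Hence the moderate numbers modulo the negligible ones form a field of characteristic zero. The *rank* of a moderate matrix will always mean its rank over this field, that is, the largest order of an appreciable minor.

We use three simple principles.

- If a continuous function is moderate, or negligible, at every choice of points from given compact sets, then so is its maximum on those sets. One simply chooses the maximizing points.
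- By Cauchy's estimates, a holomorphic function that is moderate, or negligible, on a ball of appreciable radius has derivatives of each fixed order of the same kind on the ball of half the radius.
- Let a holomorphic map be moderate on such a ball, with appreciable Jacobian determinant at the center. By the inverse function theorem, it is injective with appreciable Jacobian determinant on a smaller ball of appreciable radius. The image contains a ball of appreciable radius about the image of the center.

The $G_j$ are nonzero rational functions of $y=e^w$. Let $Q(y)$ be the product of their numerators and denominators. Its degree is at most some $N$ with $1\le N\le D^C$. Let $\operatorname{dist}(w)$ be the smaller of $1$ and the distance from $w$ to the zeros of $Q(e^w)$ in $\mathbb C^n$.

**LEMMA 4.1.1.** (a) *Let $0<\delta\le1/(8nN)$. The set where $\operatorname{dist}<\delta$ has $n$-dimensional volume at most $CN^{n+2}D^{n-1}\delta$ in $[-D,0]^n$. It has $2n$-dimensional volume at most $CN^{n+3}\delta^2$ in any ball of radius $1$ in $\mathbb C^n$.*

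(b) *If $\operatorname{dist}(w)\ge\delta>0$ and $\|w'-w\|\le\delta/(20nN)$, then $|G_j(w')/G_j(w)-1|\le\frac12$.*

PROOF. (a) Put $\Lambda=1/(4n\delta)$. Suppose that at $y=e^w$,

$$|y_j\,\partial g/\partial y_j|\le\Lambda|g|\tag{2}$$

for every $j$ and every partial derivative $g=\partial^\alpha Q$, including $Q$ itself. Then $|y^\alpha\partial^\alpha Q|\le\Lambda^{|\alpha|}|Q|$ for all $\alpha$, so $Q(y)\ne0$. For $\|w'-w\|<\delta$, Taylor's formula gives

$$|Q(e^{w'})-Q(y)|\le(e^{2n\Lambda\delta}-1)|Q(y)|<|Q(y)|.$$

Thus $\operatorname{dist}(w)\ge\delta$.

If (2) fails for some $g$ and $j$, regard $g$ as a polynomial in $y_j$ alone. It is nonzero, and one of its at most $N$ roots $\zeta$ satisfies $|1-\zeta/y_j|<N/\Lambda\le\frac12$. So $w_j$ is within $8nN\delta$ of a logarithm of $\zeta$. Integrate over the other coordinates, and sum over the at most $n(N+1)^n$ pairs $(g,j)$.

(b) On the ball of radius $\delta/2$ about $w$, every root $\zeta$ of $Q$ in a single variable $y_l$ satisfies $|1-\zeta/y_l|\ge\delta/4$. Hence $|\partial\ln G_j/\partial w_l|\le4N/\delta$ there, and $\ln G_j$ changes by at most $\frac15$ between $w$ and $w'$. □

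### 4.2. The relations and the base point.

For a set $I$ of $r$ of the $2n$ coordinates of $(w,c)$, let $\Theta_I$ be the vector of the corresponding partial derivatives.

**LEMMA 4.2.1.** *For every such $I$ and every $c\in\{0,\dots,n\}^n$, there is a nonzero polynomial $P(y,\xi)$ of degree at most $k$ such that $P(e^w,\Theta_I(w,c))=0$ identically in $w$.*

PROOF. As a function of $y$, $\Theta$ has a program of length $L+4n$. Since $\partial\Theta/\partial w_j=y_j\,\partial\Theta/\partial y_j$ and $\partial\Theta/\partial c_j=G_j$, the map $\Theta_I$ has a program of length at most $6L+23n$. Its graph has degree at most $2^{23n}D^{0.06n}$. On the other hand,

$$\binom{k+n+r}{n+r}\Big/\binom{k+n}{n}\ \ge\ \Big(\frac{k}{2n}\Big)^r\ \ge\ C^{-1}D^{n/16}.$$

This ratio exceeds the degree for large $D$. By result 3 of §2, the monomials of degree at most $k$ in $(y,\xi)$ are linearly dependent on the graph. □

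Fix one relation $P=\sum P_{\alpha\beta}y^\alpha\xi^\beta$ for each pair $(I,c)$. There are at most $C$ of them. For real $u$ define

$$h_P(u)=\max_\alpha\Big(\alpha\cdot u+\ln\max_\beta|P_{\alpha\beta}|\Big).$$

In a maximum $h$ of affine functions, call a term *active* at $u$ if its value there is at least $h(u)-H$. Let $\Delta(u)\subseteq\mathbb R^n$ be the span of all differences $\alpha-\alpha'$, where $\alpha$ and $\alpha'$ are active at $u$ in the same $h_P$.

**LEMMA 4.2.2.** *The points $u\in[-D,0]^n$ with $\dim\Delta(u)\ge r$ have volume at most $CD^{15n/16}$.*

PROOF. Expand $h=\sum_Ph_P$ as a maximum of affine functions. Their gradients are integer vectors with entries between $0$ and $Ck$. Choose a maximal term in every $h_P$, and then replace one of them at a time by another active term. This produces active terms of $h$ whose gradient differences span $\Delta(u)$.

So if $\dim\Delta(u)\ge r$, then $h$ has active gradients $\alpha_0,\dots,\alpha_r$ at $u$ whose restrictions to some set $Y$ of $r$ coordinates are affinely independent. Let $\bar\alpha$ be their mean. Call $Y$, together with the restriction of $\bar\alpha$ to $Y$, a *type* of $u$. There are at most $Ck^r$ types.

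Let $u'$ have the same type as $u$ and agree with $u$ outside $Y$. Activity at $u$, and activity at $u'$ after averaging, give

$$h(u')\ge h(u)-H+\alpha_l\cdot(u'-u),\qquad h(u)\ge h(u')-H-\bar\alpha\cdot(u'-u).$$

Hence $(\alpha_l-\bar\alpha)\cdot(u'-u)\le2H$ for $l=0,\dots,r$. The left sides sum to zero, so

$$|(\alpha_l-\alpha_0)\cdot(u'-u)|\le2(r+1)H\qquad(l=1,\dots,r).$$

These $r$ linear forms have a nonzero integer determinant on $Y$. They confine $u'$ to a set of $r$-dimensional volume at most $CH^r$. The total volume is thus at most $C(kH)^rD^{n-r}\le CD^{n-r/4}\le CD^{15n/16}$. □

By assumption, $S$ has volume at least $D^{0.95n}$. Lemmas 4.1.1(a) and 4.2.2 therefore let us fix a point $u\in S$ such that $\operatorname{dist}(u)\ge D^{-C}$ and $\Delta=\Delta(u)$ has dimension at most $r-1$.

Call $z=(w,c)\in\mathbb C^{2n}$ *regular* if

- $\operatorname{Re}w-u$ and $c$ are bounded;
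- $\operatorname{dist}(w)$ is appreciable;
- every $G_j(w)$ is both moderate and appreciable.

The point $(u,0)$ is regular. By Lemma 4.1.1(b), each regular point is the center of a ball of appreciable radius consisting of regular points. So all derivatives of $\Theta$ of fixed order are moderate at regular points. We also write $G(z)$ and $\operatorname{dist}(z)$ for the values at the $w$-part of $z$.

### 4.3. The rank of the Hessian.

Let $J(z)$ be the $2n\times n$ matrix formed by the $w$-columns of the Hessian $\Theta''(z)$.

**LEMMA 4.3.1.** *At every regular point, $J$ has rank at most $2r-2$.*

PROOF. Suppose that a minor of order $2r-1$ is appreciable at a regular point $(w_0,c)$. This minor is a polynomial in $c$ of degree at most $n$ with moderate coefficients. It is nonzero over our field, so we may take $c\in\{0,\dots,n\}^n$.

The restriction of $J$ to $\Delta^\perp$ has rank at least $r$. Hence there are a set $I$ of $r$ rows and a real $n\times r$ matrix $U$, with orthonormal columns in $\Delta^\perp$, such that the rows $I$ of $JU$ have an appreciable determinant. Put $\xi_0=\Theta_I(w_0,c)$. Apply the inverse function theorem to

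$$(w,\zeta)\mapsto\big(w,\Theta_I(w+U\zeta,c)\big).$$

It gives a ball $\mathcal B$ of appreciable radius at most $1$ about $(w_0,\xi_0)$ with the following property. For every $(w,\xi)\in\mathcal B$ there is $\zeta\in\mathbb C^r$ with $\|U\zeta\|\le1$ and $\xi=\Theta_I(w+U\zeta,c)$.

Let $P$ be the relation for $(I,c)$, scaled so that $h_P(u)=0$. Then

$$P(e^w,\xi)=\sum p_{\alpha\beta}\,e^{\alpha\cdot(w-u)}\xi^\beta,\qquad\max|p_{\alpha\beta}|=1,$$

and $|p_{\alpha\beta}|<e^{-H}$ unless $\alpha$ is active. Let $P^*(w,\xi)$ be the sum of the terms with active $\alpha$. Since $P(e^{w+U\zeta},\xi)=0$, we have

$$|P^*(w+U\zeta,\xi)|\le e^{-H}M^k$$

for a moderate $M$. All active exponents have the same product with $U\zeta$. So removing $U\zeta$ changes $P^*$ by a factor of modulus at most $e^k$, and $|P^*|\le e^{-H}(eM)^k$ throughout $\mathcal B$.

Now $P^*$ is a polynomial of degree at most $k$ in $(e^{w-u},\xi)$. In these variables, the last bound holds on a ball of appreciable radius with a moderate center. Apply Cauchy's estimates at that center and expand again about the origin. Every coefficient of $P^*$ is then at most $e^{-H}M_1^k$ in modulus, with $M_1$ moderate. One coefficient has modulus $1$. As $\ln M_1\le D^{1/8}$, we obtain $1\le\exp(-D^{1/2}+D^{3/8})$, a contradiction. □

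Let $\rho$ be the largest rank of $\Theta''$ at a regular point, and let $z_0=(w_0,c_0)$ be a regular point attaining it. The real matrix obtained by stacking $\operatorname{Re}J(z_0)$ and $\operatorname{Im}J(z_0)$ has rank at most $2(2r-2)<n$. Hence there is a *real* vector $v$ with $\|v\|=1$ such that

$$\Theta''(z_0)\,\nu\ \text{ is negligible, where }\nu=(v,0).\tag{3}$$

### 4.4. Lines on which $G$ is almost constant.

A symmetric matrix of rank $\rho$ has a nonsingular principal submatrix of order $\rho$. So we can split the $2n$ coordinates as $z=(p,q)$, with $p\in\mathbb C^\rho$, so that $A=\Theta_{pp}$ has an appreciable determinant at $z_0$. If $\rho=0$, the terms involving $p$ are absent.

Call a regular point *full* if $\det A$ is appreciable there. Each full point is the center of a ball of appreciable radius consisting of full points. By the maximality of $\rho$, the Schur complement

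$$\Gamma=\Theta_{qq}-\Theta_{qp}A^{-1}\Theta_{pq}$$

is negligible at every full point. By Cauchy's estimates, so are its derivatives.

Split $\nu=(\nu_p,\nu_q)$ and define the vector field

$$X=(-A^{-1}\Theta_{pq}\nu_q,\ \nu_q),\qquad\text{so that}\qquad\Theta''X=(0,\Gamma\nu_q).\tag{4}$$

By (3), $X(z_0)-\nu$ is negligible. Let $\mathcal D$ denote differentiation along $X$.

**LEMMA 4.4.1.** *At full points, $\mathcal DG$, $\mathcal DX$ and $\mathcal D^2(A^{-1})$ are negligible.*

PROOF. The first assertion follows from (4), since $G$ is part of the gradient of $\Theta$.

Put $s=X^{\mathsf T}\Theta''X=\nu_q^{\mathsf T}\Gamma\nu_q$, and let $\partial_l$ be the derivative in one of the coordinates of $p$. The vector $\partial_lX$ has no $q$-part, and $\Theta''X$ has no $p$-part. So $\partial_ls=X^{\mathsf T}(\partial_l\Theta'')X$. Differentiating $(\Theta''X)_l=0$ along $X$ now gives $\partial_ls+(A\,\mathcal DX_p)_l=0$. Thus

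$$\mathcal DX=(-A^{-1}\nabla_ps,\ 0),$$

which is negligible together with its derivatives.

Finally, use $\eta=\nabla_p\Theta$ and $q$ as local coordinates. By (4), $X$ is a constant field in these coordinates, so $\mathcal D$ commutes with $\partial/\partial\eta$. Since $A^{-1}=\partial p/\partial\eta$,

$$\mathcal D^2(A^{-1})=\frac{\partial(\mathcal DX_p)}{\partial\eta}=\frac{\partial(\mathcal DX_p)}{\partial p}\,A^{-1},$$

which is negligible. □

**LEMMA 4.4.2.** *Let $z$ be full, let $\tau\in\mathbb C$ be moderate, and let $\delta>0$ be appreciable. Suppose that on the segment*

$$\sigma(t)=z+t\tau X(z),\qquad0\le t\le1,$$

*the quantities $\operatorname{Re}w-u$ and $c$ are bounded and $\operatorname{dist}\ge2\delta$. Then $G(\sigma(1))-G(z)$ is negligible.*

PROOF. Follow the solution of $z'(t)=\tau X(z(t))$, $z(0)=z$, as long as

$$\begin{aligned}
\|z(t)-\sigma(t)\|&\le\delta,\\
\|A^{-1}(z(t))\|&\le\|A^{-1}(z)\|+|\tau|\,\|\mathcal D(A^{-1})(z)\|+1,\\
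|G_j(z(t))-G_j(z)|&\le\tfrac12|G_j(z)|\qquad\text{for all }j.
\end{aligned}$$

These conditions keep the solution in a compact set on which $X$ is holomorphic. It therefore exists up to the first time $t^*$ at which $t=1$ or one of the inequalities becomes an equality.

Every choice of points $z(t)$ with $t\le t^*$ is full. By Lemma 4.4.1, the first derivative of $G(z(t))$ and the second derivatives of $z(t)$ and $A^{-1}(z(t))$ are uniformly negligible on $[0,t^*]$. Integrating shows that all the inequalities are strict at $t^*$, so $t^*=1$. It also shows that $G(z(1))-G(z)$ and $z(1)-\sigma(1)$ are negligible. Since $z(1)$ is regular, $G(\sigma(1))-G(z(1))$ is negligible too. □

### 4.5. Reaching a half period.

Choose an appreciable $\delta_0\le1$ such that all points within $\delta_0$ of $z_0$ are full and satisfy

$$|G_j/G_j(w_0)-1|\le\tfrac12\qquad\text{for all }j.\tag{5}$$

Dirichlet's approximation theorem gives an integer $\lambda$ with $1\le\lambda\le\lceil40/\delta_0\rceil^n$ and a vector $m\in\mathbb Z^n$ with $\|\lambda v-m\|\le\delta_0/40$. Since $\|v\|=1$, we have $m\ne0$. Divide $\lambda$ and $m$ by the greatest common divisor of the entries of $m$. Then *some entry of $m$ is odd*, the approximation still holds, and $\lambda$ is a moderate real number that is at least $\frac12$.

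We would like to apply Lemma 4.4.2 with $z=z_0$ and $\tau=i\pi\lambda$, but that segment may pass too near a zero of $Q$. We perturb first $\tau$ and then $z$.

Put $\varphi_0=\delta_0/(40\lambda)$ and $\tau=i\pi\lambda e^{i\varphi}$ with $0\le\varphi\le\varphi_0$. The derivative $X'(z_0)$ has at most $2n$ nonzero eigenvalues $\mu$. So we can choose $\varphi$ such that each $\tau\mu$ makes an angle of at least $\varphi_0/(8n)$ with the real axis. Then $|1+t\tau\mu|\ge\sin(\varphi_0/(8n))$ for all real $t$. Consequently the maps

$$\Phi_t(z)=z+t\tau X(z),\qquad0\le t\le1,$$

have a uniformly appreciable Jacobian determinant at $z_0$.

Take a ball $\mathcal B$ about $z_0$ whose radius is appreciable but small enough for the following to hold. On $\mathcal B$, every $\Phi_t$ is injective, its Jacobian determinant is uniformly appreciable, and

$$\|\Phi_t(z)-z_0-t\tau\nu\|\le\delta_0/2.$$

We have $|\tau-i\pi\lambda|\le\delta_0/10$, and $v$ is real. Hence $\operatorname{Re}w-u$ and $c$ are bounded at all the points $\Phi_t(z)$, and

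$$\|\Phi_1(z)-z_0-(i\pi m,0)\|\le\delta_0\qquad(z\in\mathcal B).\tag{6}$$

Let $0<\delta\le1/(24nN)$. The speed of $t\mapsto\Phi_t(z)$ is uniformly moderate. So there is a grid of at most $M/\delta$ values of $t$, with $M$ moderate, such that each $\Phi_t(z)$ is within $\delta$ of $\Phi_{t'}(z)$ for some grid value $t'$.

For each $t'$, the set $\Phi_{t'}(\mathcal B)$ lies in a ball of radius $1$. By Lemma 4.1.1(a) and a change of variables, the points $z\in\mathcal B$ with $\operatorname{dist}(\Phi_{t'}(z))<3\delta$ have volume at most $M'\delta^2$, with $M'$ moderate. Neither $M$ nor $M'$ depends on $\delta$. The union of these sets over the grid has volume at most $MM'\delta$.

The volume of $\mathcal B$ is appreciable, so it exceeds $MM'\delta$ for some appreciable $\delta$. For that $\delta$, some $z\in\mathcal B$ satisfies $\operatorname{dist}(\Phi_t(z))\ge2\delta$ for all $t\in[0,1]$. By Lemma 4.4.2, $G(\Phi_1(z))-G(z)$ is negligible.

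Now choose $j$ with $m_j$ odd. By (5), $G_j(z)/G_j(w_0)$ is within $\frac12$ of $1$. By (1), (5) and (6), $G_j(\Phi_1(z))/G_j(w_0)$ is within $\frac12$ of $-1$. Thus

$$|G_j(\Phi_1(z))-G_j(z)|\ge|G_j(w_0)|,$$

and the right side is appreciable. This contradiction proves Theorem 4.1. □

## 5. An algorithm with the floor operation.

The algorithm runs a scaled Newton iteration twice, on arguments that do not depend on the input, and recovers each square root by two divisions with remainder. Evaluating a polynomial by reducing one large value is a device of Bshouty, Mansour, Schieber and Tiwari (1992); see also Lürwer-Brüggemeier and Ziegler (2007).

Let $0<\epsilon\le\frac14$ and $K_l=2^{2^l}$. Let $m$ be the least index with $K=K_m\ge4n/\epsilon$. Define polynomials $U(t)$ and $W(t)$ by starting from $U=W=1$ and applying

$$(U,W)\leftarrow(U^2+tW^2,\ 2\kappa UW),\tag{7}$$

first for $\kappa=K_{m-1},\dots,K_0$, and then $m$ times with $\kappa=1$. Their coefficients are nonnegative integers, and (7) evaluates them at any point in $O(m)$ operations.

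**Algorithm SHARE**

*Step 0:* Compute $K_0,\dots,K_m$.

*Step 1:* Set $Z=U(K^2)+W(K^2)+K^2+1$. Compute $U(Z)$ and $W(Z)$.

*Step 2:* For $j=1,\dots,n$, set $t_j=\max\{1,\lfloor a_jK^2\rfloor\}$ and

$$x_j=\frac{U(Z)\bmod(Z-t_j)}{K\,\big(W(Z)\bmod(Z-t_j)\big)}.$$

*Step 3:* Output $x_1,\dots,x_n$, $x_{n+1}=n-\sum_{j\le n}x_j$, and the value $\frac23\sum_{j\le n}a_jx_j$.

**THEOREM 5.1.** (a) *Algorithm SHARE finds an $\epsilon$-accurate solution of $(\mathrm P_a)$, and $V(a)$ within $\epsilon$. It uses $O(n+\log\log(1/\epsilon))$ arithmetic operations, comparisons and floors, with the constants $0$ and $1$.*

(b) *Without the floor operation, the same tasks can be done in $O(n\log\log(n/\epsilon))$ operations. Hence Theorem 3.1 is tight for $(\mathrm P_a)$ up to a constant factor as $\epsilon\to0$.*

PROOF. (a) For $1\le t\le K^2$, consider the ratio $\theta=U/(W\sqrt t)$. It starts in $[1/K_m,K_m]$, and (7) replaces it by $(\theta+1/\theta)/(2\kappa)$. The step with $\kappa=K_{l-1}$ maps $[1/K_l,K_l]$ into $[1/K_{l-1},K_{l-1}]$. So $\frac12\le\theta\le2$ after $m$ steps.

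Each later step squares $(\theta-1)/(\theta+1)$. At the end this quantity lies in $[0,1/K]$, and so $|\theta-1|\le3/K$. Since $|t_j/K^2-a_j|\le1/K^2$,

$$\Big|\frac{U(t_j)}{K\,W(t_j)}-\sqrt{a_j}\Big|\le\frac4K\le\frac\epsilon n .$$

Now $U(Z)\equiv U(t_j)\pmod{Z-t_j}$ and $0\le U(t_j)\le U(K^2)<Z-t_j$. The same holds for $W$. Hence the two remainders in Step 2 are exactly $U(t_j)$ and $W(t_j)$, and the outputs have the required accuracy.

Steps 0 and 1 take $O(m)=O(\log\log(n/\epsilon))$ operations. Steps 2 and 3 take $O(n)$.

(b) Put $t_j=\max\{1,a_jK^2\}$ and evaluate (7) separately at each $t_j$. □

The algorithm does not rely on numbers of exponential length. All the integers it forms have a number of bits polynomial in $\log(n/\epsilon)$.

## 6. Concluding remarks.

Theorem 3.1 determines, up to a constant, the coefficient of $\log\log(1/\epsilon)$ for the instances $(\mathrm P_a)$ at each fixed $n$. It does not cover the case in which $n$ grows quickly compared with the accuracy. A bound uniform in $n$ and $\epsilon$ would seem to require a different treatment of the rank in §4.4.

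The proof uses inputs $a_j$ that range over many orders of magnitude. We do not know whether the factor $n$ persists when all the $a_j$ lie in $[\frac12,1]$.

Finally, the dependence on the degree is not settled. For a single zero of a polynomial of degree $d$, each doubling of the number of correct digits asymptotically costs $\Omega(\log d)$ operations by Corollary 3.2(c), while a Newton step costs $O(d)$. Closing this gap is a natural first step toward the complexity of allocation problems of higher degree.
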